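# THE DUALITY GAP OF GEOGRAPHICAL DECOMPOSITION WITH POLYHEDRAL RISK MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed-integer multistage stochastic programs on finite scenario trees whose $I$ blocks interact only through a polyhedral risk measure $\rho$. Each block can change its accumulated value at any node by at most one. The risk measure is defined by cones, has complete recourse, is dual feasible, and ignores the deterministic first value. We prove that the worst-case duality gap of geographical decomposition is $(\kappa(\rho)+o(1))\sqrt I$, where the Gaussian constant $\kappa(\rho)$ is positive unless $\rho$ is linear. For the Conditional-Value-at-Risk and several multiperiod extensions we determine the gap exactly for every $I$. The constant cannot be lowered by branching into $2^I$ subproblems, even on trees with $O(I)$ scenarios. Unless P = NP, it cannot be lowered by any polynomial-time bounding procedure.

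**Key words.** stochastic integer programming, polyhedral risk measure, Lagrangian relaxation, duality gap, nested distribution, hardness of approximation

**AMS subject classifications.** 90C15, 90C11, 90C60

## 1. Introduction

Lagrangian relaxation makes large stochastic integer programs manageable by splitting them into blocks, such as the units of a power system. Eichhorn and Römisch [9] introduced polyhedral risk measures so that such techniques remain available under risk aversion. They show in [9, section 4.2.2] that a polyhedral risk measure adds one coupling constraint per time step, and that relaxing these constraints preserves the structure of the block subproblems. They do not estimate the quality of the resulting lower bound. Here we determine how much this bound can lose and whether another method could lose less.

To isolate the effect of risk aversion, we consider programs

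$$
v=\min\{\rho(z^1+\dots+z^I):\ z^i\in Z_i\ (i=1,\dots,I)\},\tag{1.1}
$$

where $Z_i$ is the set of value processes attainable by block $i$. This is the model of [9, section 4.2.2] without further coupling constraints. For the negative expectation it separates and has no duality gap. Our lower bounds apply a fortiori to the class of models with further coupling, whereas our upper bounds concern (1.1) only.

Duality gaps of separable programs are classically estimated by the Shapley–Folkman theorem [2, 17]; see [13, 5] for recent refinements. Decomposition schemes for expectation-based stochastic programs are compared in [8]. Starr's Euclidean estimate [17], and its proof by independent rounding due to Cassels [6], already yield a gap of order at most $\sqrt I$ for (1.1). For the Conditional-Value-at-Risk $CVaR_\alpha$, this variance argument gives the constant $\frac12\sqrt{(1-\alpha)/\alpha}$. Square-root lower bounds are familiar from discrepancy theory [16], where they are also known to be NP-hard to beat up to a constant factor [7]. Matching a rounding guarantee exactly by a reduction from two-prover games is known for multiplicative approximation of coverage problems [10, 3]. We are not aware of an exact gap, or of a hardness threshold matching it, for risk averse programs.

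Section 2 states the assumptions and the properties of $\rho$ that we use. In section 3 we show that the worst-case gap *equals* the worst-case mean error of independent rounding. This gives exact formulas and, through an invariance principle that is uniform over scenario trees, the asymptotic constant $\kappa(\rho)$. For example,

$$
\kappa(CVaR_\alpha)=\frac{\varphi(\Phi^{-1}(\alpha))}{2\alpha},\tag{1.2}
$$

where $\varphi$ and $\Phi$ are the standard normal density and distribution function. In section 4 we prove that this constant survives exponentially much branching and that improving it is NP-hard. Thus, for (1.1) under our assumptions, the bound of [9] has asymptotically the smallest worst-case error of all polynomial-time lower bounds, unless P = NP.

## 2. Polyhedral risk measures and geographical decomposition

Fix $T\ge2$. A *tree* $\mathcal T$ is a finite probability space $\Omega$ with positive scenario probabilities and a filtration $\{\emptyset,\Omega\}=\mathcal F_1\subseteq\dots\subseteq\mathcal F_T=2^\Omega$. Following [9, Definition 3.7], let

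$$
\rho(z)=\inf\Big\{\mathbb E\sum_{t=1}^T\langle c_t,y_t\rangle:\ y\text{ adapted},\ y_t\in Y_t,\ \sum_{\tau=0}^{t-1}\langle w_{t,\tau},y_{t-\tau}\rangle=z_t\ (t=1,\dots,T)\Big\}.\tag{2.1}
$$

The data $c_t,w_{t,\tau},Y_t$ do not depend on the tree. Throughout the paper we assume the following.

**(A)** All $Y_t$ are polyhedral cones. Complete recourse holds, i.e., $\langle w_{t,0},Y_t\rangle=\mathbb R$ for all $t$. Dual feasibility holds, i.e., some $u\in\mathbb R^T$ satisfies $c_t+\sum_{s\ge t}u_sw_{s,s-t}\in-Y_t^*$ for all $t$, where $Y_t^*$ is the polar cone. Finally, $\rho(z)$ does not depend on $z_1$.

The Conditional-Value-at-Risk ($T=2$) and the five multiperiod examples $\rho_1,\dots,\rho_5$ of [9] satisfy (A). By [9, Theorem 3.9], $\rho$ is then finite and sublinear on every tree.

We set $z_1=0$ and write $\mathcal Z(\mathcal T)$ for the space of adapted processes $(z_2,\dots,z_T)$. It carries the norms $\|z\|_p=(\sum_t\mathbb E|z_t|^p)^{1/p}$ and $\|z\|_\infty=\max_{t,\omega}|z_t(\omega)|$.

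We shall use nested distributions [14]. Let $\mathcal P(X)$ denote the finitely supported probability measures on a metric space $X$, with the Kantorovich distance. Put $X_T=\mathbb R$ and $X_t=\mathbb R\times\mathcal P(X_{t+1})$ for $2\le t<T$, with the sum metric. For $z\in\mathcal Z(\mathcal T)$ define

$$
\zeta_T=z_T,\qquad \zeta_t=\big(z_t,\operatorname{Law}(\zeta_{t+1}\mid\mathcal F_t)\big),\qquad \nu(z)=\operatorname{Law}(\zeta_2).
$$

If $K$ is a finite set with probabilities $\pi_k>0$, then $\mathcal T\times K$ denotes the product tree on which $k$ is revealed at time 2.

**LEMMA 2.1.** *There is a constant $L>0$, independent of the tree, such that the following hold.*

(i) $|\rho(z)-\rho(z')|\le L\|z-z'\|_1$.

(ii) *$\rho(z)=V(\nu(z))$ for a concave, $L$-Lipschitz function $V$ on $\mathcal P(X_2)$.*

(iii) *If $z^k\in\mathcal Z(\mathcal T)$ for $k\in K$ and $z(\omega,k)=z^k(\omega)$, then $\rho(z)\ge\sum_k\pi_k\rho(z^k)$.*

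*Proof.* (i) Choose $y_t^\pm\in Y_t$ with $\langle w_{t,0},y_t^\pm\rangle=\pm1$. Solve the constraints of (2.1) forward in time by nonnegative multiples of these vectors. Then $|y_t|\le C\sum_{s\le t}|z_s|$ pointwise, with $C$ depending only on the data. Hence $\rho(z)\le L\|z\|_1$, and subadditivity gives (i).

(ii) On a finite tree, (2.1) can be solved node by node. Define

$$
V_t(y_{<t},(a,\mu))=\inf\Big\{\langle c_t,y_t\rangle+\int V_{t+1}(y_{\le t},\cdot)\,d\mu:\ y_t\in Y_t,\ \sum_\tau\langle w_{t,\tau},y_{t-\tau}\rangle=a\Big\},
$$

omitting $\mu$ and the integral for $t=T$. By complete recourse, the value $+\infty$ does not occur. Then $\rho(z)=V(\nu(z))$ with

$$
V(\nu)=\inf\Big\{\langle c_1,y_1\rangle+\int V_2(y_1,\cdot)\,d\nu:\ y_1\in Y_1,\ \langle w_{1,0},y_1\rangle=0\Big\}.\tag{2.2}
$$

As an infimum of affine functions, $V$ is concave.

Given $\nu$ and $\nu'$, build a tree whose first branching is an optimal coupling of them. Let a node labeled $((a,\mu),(a',\mu'))$ carry the values $z_t=a$ and $z_t'=a'$, and let it branch according to an optimal coupling of $\mu$ and $\mu'$. Backward induction shows that $\nu(z)=\nu$, that $\nu(z')=\nu'$, and that $\|z-z'\|_1$ is the distance between $\nu$ and $\nu'$. Now apply (i).

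(iii) This follows from (ii), since $\nu(z)=\sum_k\pi_k\nu(z^k)$. □

**DEFINITION 2.2.** *An* instance *consists of a tree $\mathcal T$ and nonempty compact sets $Z_1,\dots,Z_I\subseteq\mathcal Z(\mathcal T)$, each of $\|\cdot\|_\infty$-diameter at most one. It is* finite *if every $Z_i$ is given as a finite list of* alternatives. *A* selection *chooses one alternative for each block.*

The diameter only fixes the monetary unit. Every finite instance has the block form [9, (4.11)]: block $i$ chooses a binary unit vector at time 1, copies it forward by dynamic constraints, and pays the negative increments of the chosen process.

The dual representation [9, (3.4)] reads $\rho(z)=\max_{\lambda\in\Lambda_\rho}-\mathbb E\sum_t\lambda_tz_t$, where $\Lambda_\rho$ is convex and, on a finite tree, compact. Geographical decomposition computes

$$
d=\max_{\lambda\in\Lambda_\rho}\sum_{i=1}^I\min_{z\in Z_i}\Big(-\mathbb E\sum_t\lambda_tz_t\Big)
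=\min\Big\{\rho\Big(\sum_i\bar z^i\Big):\ \bar z^i\in\operatorname{conv}Z_i\Big\},\tag{2.3}
$$

where the second equality is the minimax theorem. The *worst-case gap* is

$$
\Gamma_I(\rho)=\sup\,(v-d),
$$

taken over all instances with $I$ blocks. It is nondecreasing in $I$.

## 3. The worst-case duality gap

A *noise* on $\mathcal T$ is a centered random element of $\mathcal Z(\mathcal T)$ whose support is finite and has $\|\cdot\|_\infty$-diameter at most one. Its randomness is external to the tree, and we denote the corresponding expectation by $\mathbf E$. Each coordinate of a noise has modulus at most $1$ and variance at most $1/4$. Therefore

$$
\mathbf E\|N_1+\dots+N_r\|_1\le \tfrac T2\sqrt r\tag{3.1}
$$

for pairwise independent noises $N_1,\dots,N_r$.

### 3.1. Exact formulas

**THEOREM 3.1.** *Under* (A), *for every $I$,*

$$
\Gamma_I(\rho)=\sup\mathbf E\,\rho(N_1+\dots+N_I),
$$

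*where the supremum is over all trees and all independent noises on them.*

*Proof.* The upper bound is the rounding argument of [6]. Let $(\bar z^i)$ solve (2.3). Choose independent, finitely supported random elements $\hat z^i\in Z_i$ with means $\bar z^i$. Then $N_i=\hat z^i-\bar z^i$ are noises, and

$$
v\le\mathbf E\rho\Big(\sum_i\hat z^i\Big)\le d+\mathbf E\rho\Big(\sum_iN_i\Big).\tag{3.2}
$$

Conversely, let independent noises $N_i$ on $\mathcal T$ be given, and let $m\in\mathbb N$. Let $K$ be the probability space of arrays $\eta=(\eta_{ij})_{i\le I,\,j\le m}$ with independent entries, where $\eta_{ij}$ is distributed as $N_i$. On $\mathcal T\times K$, give block $i$ the alternatives

$$
z^{ij}(\omega,\eta)=\eta_{ij}(\omega)\qquad(j=1,\dots,m).\tag{3.3}
$$

They form a set of diameter at most one. By Lemma 2.1(iii), every selection has risk at least $\mathbf E\rho(\sum_iN_i)$. On the other hand, Lemma 2.1(i) and (3.1) give

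$$
d\le\rho\Big(\frac1m\sum_{i,j}z^{ij}\Big)\le\frac{LT}2\sqrt{I/m}.
$$

Let $m\to\infty$. □

In particular, $\rho\le\rho'$ implies $\Gamma_I(\rho)\le\Gamma_I(\rho')$. In the one-period case, the supremum reduces to mixtures of binomial distributions.

**THEOREM 3.2.** *Let $T=2$ and assume* (A). *Then*

$$
\Gamma_I(\rho)=\sup_\theta\rho(I\theta-B),
$$

*where $\theta$ ranges over finitely valued random variables in $[0,1]$ and, given $\theta$, $B$ is binomial with parameters $I$ and $\theta$. In particular, for $\alpha\in(0,1)$, $\Gamma_I(CVaR_\alpha)$ equals*

$$
g_I(\alpha):=\min_{|r|\le I}\ \max_{\theta\in[0,1]}\Big\{r+\frac1\alpha\sum_{b=0}^I\binom Ib\theta^b(1-\theta)^{I-b}(b-I\theta-r)^+\Big\}.\tag{3.4}
$$

*Proof.* For $T=2$, the functions $V_2(y_1,\cdot)$ in (2.2) are convex. Hence $\rho$ is nondecreasing in the convex order. By Lemma 2.1(iii), $\mathbf E\rho(\sum N_i)$ is at most the risk of $\sum N_i$ regarded as one random variable on the product space.

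Fix $\omega$. The centered variable $N_i(\omega)$ takes values in an interval $[\theta_i-1,\theta_i]$ with $\theta_i\in[0,1]$. It is therefore dominated in convex order by $\theta_i-B_i$, where $B_i$ is Bernoulli with mean $\theta_i$. Convex order is preserved under independent sums. Moreover, by Hoeffding's theorem [11], a sum of $I$ independent Bernoulli variables is dominated in convex order by the binomial variable with $I$ trials and the same mean. Put $\theta(\omega)=\frac1I\sum_i\theta_i$ and average over $\omega$. Together with Theorem 3.1, this proves "$\le$".

For "$\ge$", use the alternatives

$$
z^{ij}=\theta-B_{ij}\qquad(j=1,\dots,m),\tag{3.5}
$$

where, given $\theta$, the $B_{ij}$ are independent Bernoulli variables with mean $\theta$. Every selection has the law of $I\theta-B$, while $d\le L\sqrt{I/m}$ as before.

Finally, $CVaR_\alpha(z)=\min_{|r|\le I}\{r+\alpha^{-1}\mathbb E(z+r)^-\}$ whenever $|z|\le I$. For $z=I\theta-B$, the expression in braces is convex and continuous in $r$ and affine in the law of $\theta$. The minimax theorem yields (3.4). □

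*Example 3.3.* For the risk measures of [9, Examples 3.11–3.15] we obtain the following values, with sums over $t=2,\dots,T$.

| Risk measure | $\Gamma_I$ |
|---|---|
| $\rho_1=\sum\gamma_tCVaR_{\alpha_t}(z_t)$ | $\sum\gamma_t\,g_I(\alpha_t)$ |
| $\rho_2=\inf_r\{r+\sum\beta_t\mathbb E(z_t+r)^-\}$, with $\beta=\sum\beta_t>1$ | $g_I(1/\beta)$ |
| $\rho_4$ with $\mu_t=\frac1{(T-1)\alpha}$ | $g_I(\alpha)$ |
| $\rho_5$ in the form [9, (3.11)] | $\frac1{T-1}\sum g_I(\alpha_t)$ |

For the upper bounds, note that $\rho_2(z)=CVaR_{1/\beta}(z_\tau)$, where $\tau$ is an independent random time with probabilities $\beta_t/\beta$. By [9, (3.10)], $\rho_4(z)$ is the $CVaR_\alpha$ of the time average of $z$. Evaluation at $t$, evaluation at $\tau$, and time averaging all map noises to one-period noises, so Theorems 3.1 and 3.2 apply. Also, $\rho_5\le\rho_1$ for $\gamma_t=1/(T-1)$.

For the lower bounds for $\rho_2$ and $\rho_4$, keep (3.5) constant in time. For $\rho_1$ and $\rho_5$, reveal an independent instance of (3.5) at each time $t$, with $\theta$ nearly optimal for $\alpha_t$. On such processes $\rho_5$ and the corresponding $\rho_1$ agree.

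For $\rho_3$ with $\delta_t=\delta$, $h=\lfloor T/2\rfloor$, and $h\delta>1$, we obtain only the bounds

$$
g_I\Big(\frac1{h\delta}\Big)\le\Gamma_I(\rho_3)\le g_I\Big(\frac1{(T-1)\delta}\Big).
$$

The upper bound follows from $\rho_3\le\rho_2$ with $\beta_t=\delta$. For the lower bound, keep (3.5) constant in time and use multipliers in [9, (3.9)] that are supported on even times.

### 3.2. Many blocks

For independent noises $N_i$, let $G_i$ denote independent centered Gaussian elements of $\mathcal Z(\mathcal T)$ with the same covariances. Define

$$
\kappa(\rho)=\sup\ k^{-1/2}\,\mathbf E\rho(G_1+\dots+G_k),\tag{3.6}
$$

where the supremum is over all $k$, all trees, and all independent noises $N_1,\dots,N_k$. Jensen's inequality and Lemma 2.1(i) give $0\le\kappa(\rho)\le LT/2$.

The extremal tree may grow with $I$, so the finite-dimensional central limit theorem does not suffice to bound $\Gamma_I$ from above. We therefore combine Lindeberg's replacement method with approximation by adapted functions in the sense of Hoover and Keisler [12]; see also [4].

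**PROPOSITION 3.4.** *Under* (A), *as $I\to\infty$,*

$$
\mathbf E\rho\Big(I^{-1/2}\sum_{i\le I}N_i\Big)-\mathbf E\rho\Big(I^{-1/2}\sum_{i\le I}G_i\Big)\to0
$$

*uniformly over all trees and all independent noises.*

*Proof.* Fix $R,\varepsilon>0$. Choose a smooth function $\psi:\mathbb R\to[-2R,2R]$ with bounded derivatives such that $\psi(a)=a$ for $|a|\le R$ and $|\psi(a)-a|\le|a|$ everywhere. Then $|\psi(a)-a|\le a^2/R$. The coordinates of both normalized sums have second moments at most $1/4$. Thus applying $\psi$ coordinatewise changes either expectation by at most $LT/(4R)$.

Define $\bar X_t$ like $X_t$, but with $[-2R,2R]$ in place of $\mathbb R$ and with all Borel probability measures. Let $\bar X_1$ be the space of Borel probability measures on $\bar X_2$. These spaces are compact.

Let $\mathcal A_T$ consist of the polynomials in $a$. For $t<T$, let $\mathcal A_t$ be the algebra generated by the constants, the coordinate $a$ (if $t>1$), and the maps $\mu\mapsto\int f\,d\mu$ with $f\in\mathcal A_{t+1}$. If $\mathcal A_{t+1}$ is dense in $C(\bar X_{t+1})$, then $\mathcal A_t$ separates points. By the Stone–Weierstrass theorem and backward induction, $\mathcal A_1$ is dense in $C(\bar X_1)$.

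Being Lipschitz, $V$ extends continuously from $\mathcal P(X_2)\cap\bar X_1$ to $\bar X_1$. Hence there is an $f\in\mathcal A_1$ such that $F(z):=f(\nu(\psi(z)))$ satisfies

$$
|F(z)-\rho(\psi(z))|\le\varepsilon
$$

for every process on every tree.

The function $F$ is one fixed finite expression, built from constants and the variables $\psi(z_t)$ by sums, products, and conditional expectations. We claim that every such expression $U$ satisfies

$$
\Big\|\frac{d^r}{ds^r}U(z+sh)\Big\|_{L_{3/r}(\Omega)}\le C_U\|h\|_3^r\qquad(r=0,1,2,3),\tag{3.7}
$$

where $3/0=\infty$ and $C_U$ is independent of the tree and of $z,h,s$. This is clear for constants and for $\psi(z_t)$, and it is preserved by sums. It is preserved by products, by the Leibniz rule and Hölder's inequality. It is preserved by conditional expectations, since these are linear contractions on each $L_{3/r}$. This proves (3.7). As $F$ is deterministic, its third derivative in direction $h$ is bounded by $C_F\|h\|_3^3$.

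Now replace $N_i$ by $G_i$, one index at a time, and expand $F$ around the normalized sum of the other terms. The terms of order at most two have the same expectation for $N_i$ and $G_i$. Both $\mathbf E\|N_i\|_3^3$ and $\mathbf E\|G_i\|_3^3$ are at most $T$. Each replacement therefore changes $\mathbf EF$ by at most $C_FTI^{-3/2}$.

Altogether, the difference in the statement has modulus at most

$$
\frac{LT}{2R}+2\varepsilon+\frac{C_FT}{\sqrt I}.
$$

Let $I\to\infty$, then $\varepsilon\to0$ and $R\to\infty$. □

**THEOREM 3.5.** *Under* (A), *$\Gamma_I(\rho)/\sqrt I\to\kappa(\rho)$. Moreover, $\kappa(\rho)=0$ if and only if $\rho$ is linear on every tree.*

*Proof.* Theorem 3.1 and Proposition 3.4 give $\limsup\Gamma_I/\sqrt I\le\kappa(\rho)$.

Conversely, fix a tree and noises $N_1,\dots,N_k$. Take $\lfloor I/k\rfloor$ independent copies of each and fill up with zero noises. By the central limit theorem in the fixed space $\mathcal Z(\mathcal T)$, their sum divided by $\sqrt I$ converges in law to $k^{-1/2}(G_1+\dots+G_k)$. Second moments are bounded and $\rho$ is Lipschitz, so the expected risks converge as well. Theorem 3.1 now gives $\liminf\Gamma_I/\sqrt I\ge\kappa(\rho)$.

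If $\rho$ is linear on every tree, then (3.6) vanishes. Otherwise, sublinearity provides a process $z$ with $\|z\|_\infty=1/2$ and $\rho(z)+\rho(-z)>0$. The noise taking the values $\pm z$ with equal probability gives $\kappa(\rho)\ge(\rho(z)+\rho(-z))/\sqrt{2\pi}>0$. □

*Example 3.6.* For $CVaR_\alpha$, the expression in (3.6) is at most the risk of a mixture of centered normal laws with variances at most $1/4$. Such a mixture is dominated in convex order by the centered normal law with variance $1/4$. Taking $\theta=1/2$ in Theorem 3.2 attains the risk of this law in the limit. This proves (1.2). For $\alpha=0.05$ the constant is about $1.03$, compared with $2.18$ from the variance argument. As $\alpha\to0$, it is asymptotic to $\sqrt{\frac12\log(1/\alpha)}$.

## 4. Limits to improving the bound

We now ask whether additional computation can reduce the constant $\kappa=\kappa(\rho)$.

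### 4.1. Branching

For a set $A$ of selections of a finite instance, let $d(A)$ be the minimum of $\rho$ over the convex hull of their total value processes. As in (2.3), this is the Lagrangian bound of the subproblem restricted to $A$. A branching scheme that covers all selections by sets $A_1,\dots,A_r$ certifies the bound $\min_sd(A_s)$. We allow arbitrary sets, so branching may involve all blocks at once.

**THEOREM 4.1.** *Assume* (A) *and let $\varepsilon>0$. There is a constant $C$ such that for every $I\ge C$ some finite instance, with at most $C$ alternatives per block and at most $CI$ scenarios, has the following properties:*

(i) $v\ge(\kappa-\varepsilon)\sqrt I$;

(ii) *every cover of the selections by at most $2^I$ sets contains a set $A$ with $d(A)\le\varepsilon\sqrt I$.*

*Proof.* By the proof of Theorem 3.5, there is one tree $\mathcal T$ that carries, for every large $I$, independent noises with $\mathbf E\rho(\sum_{i\le I}N_i)\ge(\kappa-\varepsilon/2)\sqrt I$. We use the alternatives (3.3), but now let $K$ consist of $M$ independently sampled arrays, each with weight $1/M$. The constant $m\ge2$ will be chosen at the end, independently of $I$.

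Fix a selection $(j_i)$. By Lemma 2.1(iii), its risk is at least the sample average of $\rho(\sum_i\eta_{ij_i})$. This average depends on $MI$ independent entries, and changing one entry changes it by at most $LT/M$. By the bounded differences inequality, it falls more than $\varepsilon\sqrt I/2$ below its mean with probability at most $\exp(-\varepsilon^2M/(2L^2T^2))$. Choose $M=O(I)$ such that

$$
M\ge mI,\qquad m^I\exp\big(-\varepsilon^2M/(2L^2T^2)\big)\le\tfrac14.
$$

Then (i) holds with probability at least $3/4$.

For each $t$ and $\omega$, the sampled numbers $(\eta_{ij})_t(\omega)$ form an $M\times mI$ matrix $H_{t,\omega}$ with independent centered entries in $[-1,1]$. The expected spectral norm of such a matrix is at most $C_0(\sqrt M+\sqrt{mI})$, where $C_0$ is an absolute constant [18, section 4.4]. By Markov's inequality,

$$
\sum_t\sum_\omega\mathbb P(\omega)\,\|H_{t,\omega}\|/\sqrt M\le4C_0T
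$$

with probability at least $1/2$. Fix a sample satisfying both this inequality and (i). For all real weights $\pi_{ij}$, the Cauchy–Schwarz inequality then gives

$$
\Big\|\sum_{i,j}\pi_{ij}z^{ij}\Big\|_1\le4C_0T\Big(\sum_{i,j}\pi_{ij}^2\Big)^{1/2}.\tag{4.1}
$$

A cover as in (ii) contains a set $A$ with $|A|\ge(m/2)^I$. Let $\pi_{ij}$ be the proportion of its selections in which block $i$ chooses $j$. The entropy of $(\pi_{ij})_j$, in bits, is at most $1+(1-\max_j\pi_{ij})\log_2m$. Subadditivity of entropy yields

$$
I(\log_2m-1)\le\log_2|A|\le I+\sum_i\big(1-\max_j\pi_{ij}\big)\log_2m.
$$

Hence $\sum_{i,j}\pi_{ij}^2\le\sum_i\max_j\pi_{ij}\le2I/\log_2m$. Evaluating $\rho$ at the barycenter of $A$ and using (4.1), we obtain

$$
d(A)\le4C_0LT\sqrt{2I/\log_2m}.
$$

This is at most $\varepsilon\sqrt I$ for a sufficiently large constant $m$. □

The number of scenarios in Theorem 4.1 has the smallest possible order.

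**COROLLARY 4.2.** *Assume* (A) *and $\kappa>0$. If $\min\{I,S\}$ is sufficiently large, the worst-case gap for $I$ blocks and at most $S$ scenarios has order $\sqrt{\min\{I,S\}}$, with constants depending on $\rho$.*

*Proof.* For the lower bound, apply Theorem 4.1 with $\varepsilon=\kappa/4$ and the trivial cover to $\min\{I,\lfloor S/C\rfloor\}$ blocks. Set the remaining $Z_i$ equal to $\{0\}$.

For the upper bound, note that $\dim\mathcal Z(\mathcal T)\le TS$. By the Shapley–Folkman theorem [17], some solution of (2.3) has $\bar z^i\in Z_i$ for all but at most $TS$ indices. Round only these blocks, and use (3.2), Lemma 2.1(i), and (3.1). □

### 4.2. Polynomial-time bounds

In this subsection $\rho$ is fixed. The input is a finite instance whose scenario probabilities and alternatives are listed explicitly as rational numbers. If the data of $\rho$ are rational, (2.3) is a linear program of polynomial size. Its value is within $(\kappa+o(1))\sqrt I$ of $v$. By (3.2), independent rounding finds a selection with the same error in expectation. We show that neither guarantee can be improved.

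A *label cover* problem consists of a bipartite multigraph with sides $U$ and $U'$, alphabets $\Sigma$ and $\Sigma'$, and a map $\sigma_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling $a$ of the vertices satisfies $e=(u,u')$ if $\sigma_e(a_u)=a_{u'}$. We use the following consequence of the PCP theorem [1] and parallel repetition [15], in the regular form obtained from [10].

> For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish problems in which some labeling satisfies all edges from problems in which every labeling satisfies at most a fraction $\delta$ of the edges. This holds even if all vertices on the same side have the same degree.

We may assume that $|\Sigma'|\ge2$ and that $|U|=|U'|=n$ exceeds any prescribed constant. Indeed, replace each left vertex by $c|U'|$ copies and each right vertex by $c|U|$ copies, and repeat every edge between all copies of its endpoints. The optimal fraction of satisfied edges is unchanged, as one sees by choosing a random copy of each vertex. The resulting graph is regular. Its edges can therefore be partitioned in polynomial time into perfect matchings $M_1,\dots,M_D$.

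In the reduction, each scenario selects one of these matchings. Two matched blocks then hedge each other perfectly if their edge is satisfied, and carry independent risks otherwise.

**THEOREM 4.3.** *Assume* (A) *and let $0<\kappa'<\kappa$. For finite instances it is NP-hard to distinguish*

$$
v\le0\qquad\text{from}\qquad v>\kappa'\sqrt I.
$$

*This holds with a bounded number of alternatives per block and with $I$ larger than any prescribed constant.*

*Proof.* Fix $\varepsilon>0$ with $\kappa-3\varepsilon>\kappa'$.

*Step 1: choice of constants.* Choose a tree $\mathcal T$ and noises $N_1,\dots,N_k$ such that $G=G_1+\dots+G_k$ satisfies

$$
\mathbf E\rho(G)>(\kappa-\varepsilon)\sqrt k.
$$

The left side is continuous in the covariance of $G$. By Lemma 2.1(ii) and dominated convergence, it is also continuous in the scenario probabilities. After slightly shrinking, perturbing, and recentering, we may thus assume that the scenario probabilities and the values of the noises are rational, and that the noises have dyadic probabilities.

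We claim that there is an integer $q\ge2$ with the following property. Let $n\ge q$, and let $\eta^\pm_{ls}$ ($l\le k$, $s\le n$) be $q$-wise independent, with $\eta_{ls}^\pm$ distributed as $N_l$. Then

$$
\mathbf E\rho(W)\ge(\kappa-2\varepsilon)\sqrt{2kn}\qquad\text{for } W=\sum_{l,s}(\eta_{ls}^+-\eta_{ls}^-).\tag{4.2}
$$

If not, take counterexamples with $q\to\infty$. Each fixed mixed moment of $W/\sqrt{2n}$ eventually agrees with the one under full independence, and hence converges to the corresponding moment of $G$. The method of moments gives convergence in law to $G$. Since second moments are bounded, $\mathbf E\rho(W)/\sqrt{2n}\to\mathbf E\rho(G)$, a contradiction.

Finally, choose $\delta>0$ with $LT\sqrt\delta/2\le\varepsilon$. All these objects depend only on $\rho$ and $\kappa'$.

*Step 2: the instance.* Let a label cover problem for this $\delta$ be given, with $n\ge q$. Construct a $q$-wise independent family

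$$
\eta(l,u',b)\qquad(l\le k,\ u'\in U',\ b\in\Sigma'),
$$

where $\eta(l,u',b)$ is distributed as $N_l$. To do so, take a sufficiently large field of characteristic two with $O(n)$ elements. Evaluate a uniformly random polynomial of degree less than $q$ at distinct field elements, and map the values to the required dyadic distributions. The sample space has $O(n^q)$ points.

Let $K$ be the product of this space with a uniformly distributed index $\mu\in\{1,\dots,D\}$, and use the tree $\mathcal T\times K$. There is one block for each pair consisting of an index $l\le k$ and a vertex, so $I=2kn$. Its alternatives are the labels of that vertex. Given $(\mu,\eta)$, their values are as follows:

- Block $(l,u')$ with $u'\in U'$ and label $b$ has the value process $-\eta(l,u',b)$.
- Block $(l,u)$ with $u\in U$ and label $a$ has the value process $\eta(l,u',\sigma_e(a))$, where $e=(u,u')$ is the edge of $M_\mu$ at $u$.

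For fixed $(\mu,\eta)$, the alternatives of a block all lie in the support of $N_l$, or all in its negative. The diameter condition therefore holds. The construction takes polynomial time.

*Step 3: satisfiable problems.* Use a labeling that satisfies all edges, for every $l$. In every scenario the values of matched blocks cancel. Hence $v\le\rho(0)=0$.

*Step 4: problems of value at most $\delta$.* Consider any selection. It consists of $k$ labelings. Let $s_\mu$ be the number of pairs $(l,e)$ such that $e\in M_\mu$ is satisfied by the $l$th labeling. The average of $s_\mu$ over $\mu$ is at most $\delta kn$.

Fix $\mu$. A satisfied pair $(l,e)$ contributes zero to the total value. An unsatisfied pair with $e=(u,u')$ contributes $\eta(l,u',b)-\eta(l,u',b')$ with $b\ne b'$. Since $M_\mu$ is a matching, different pairs involve different entries of $\eta$.

For each satisfied pair, form such a difference from any two distinct labels, and let $R_\mu$ be the sum of these additional differences. The total value is then $W_\mu-R_\mu$, where $W_\mu$ has the form in (4.2) and $R_\mu$ is a sum of $2s_\mu$ pairwise independent noises. By Lemma 2.1(iii) and (i), (3.1), and (4.2), the risk of the selection is at least

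$$
\begin{aligned}
\frac1D\sum_\mu\mathbf E\rho(W_\mu-R_\mu)
&\ge(\kappa-2\varepsilon)\sqrt I-\frac{LT}{2D}\sum_\mu\sqrt{2s_\mu}\\
&\ge\Big(\kappa-2\varepsilon-\frac{LT}2\sqrt\delta\Big)\sqrt I\;>\;\kappa'\sqrt I.
\end{aligned}
$$

The second inequality uses the concavity of the square root. As the selection was arbitrary, $v>\kappa'\sqrt I$. □

**COROLLARY 4.4.** *Assume* (A), *let $0<\kappa'<\kappa$, and suppose that* P ≠ NP. *Then no deterministic polynomial-time algorithm computes, for all finite instances with sufficiently many blocks,*

(i) *a number $\ell$ with $v-\kappa'\sqrt I\le\ell\le v$, or*

(ii) *a selection with risk at most $v+\kappa'\sqrt I$, where for this part the data of $\rho$ are assumed rational.*

*Proof.* In (i), the test $\ell>0$ distinguishes the two cases of Theorem 4.3. In (ii), we may enlarge $\kappa'$ to a rational number below $\kappa$. Evaluate the risk of the selection by linear programming. It is at most $\kappa'\sqrt I$ in the first case of Theorem 4.3 and larger in the second. □

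## 5. Conclusions

Under assumption (A), every nonlinear polyhedral risk measure creates a worst-case duality gap of order $\sqrt I$ in models whose risk neutral version separates exactly. For blocks of unit diameter, the gap equals the worst mean error of independent rounding, and its leading constant is the Gaussian quantity (3.6). Up to an arbitrarily small loss in the constant, it already occurs with linearly many scenarios.

Branching into $2^I$ subproblems does not reduce this constant, and unless P = NP no polynomial-time bound does. For the model (1.1), a better leading constant than that of the decomposition in [9] can therefore be guaranteed in polynomial time only under additional assumptions on the blocks or on the scenario tree.
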